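# Limits of Coordinate-Wise Approximation in Fair Routing and Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing single-source paths, or machines for jobs, so that the resulting rates are close to those of the max-min fairest unsplittable solution. Closeness is measured *coordinate-wise*, by comparing the two sorted lists of rates. Kleinberg, Rabani and Tardos introduced this measure, and achieved a factor of 2 against the *fractional* optimum in unit-capacity graphs. We show that, unless P = NP, no constant factor against the unsplittable optimum is achievable in polynomial time in the following settings, with $k$ jobs or terminals.

For load balancing with upper bounds on the jobs, and with rates in max-min equilibrium, we rule out a factor of $k^{1/(\log\log k)^{O(1)}}$. For routing in equilibrium in directed graphs, we rule out $k^{1/3-\varepsilon}$ with arbitrary capacities, and $k^{1/6-\varepsilon}$ with unit capacities and upper bounds on the terminals. With arbitrary capacities and no equilibrium requirement, we determine the threshold: a factor of $(1+o(1))\ln k$ is achievable, and $(1-\varepsilon)\ln k$ is not.

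For unit capacities without upper bounds we prove no hardness result. We do show that in this setting the known 2-approximation to the fractional optimum can miss the unsplittable optimum by a factor of $\Omega(\sqrt k)$.

## 1 Introduction

**Approximating the fairest routing.** When a network enforces max-min fairness, the choice of paths determines the rate of every connection. Kleinberg, Rabani and Tardos [9] studied how to make this choice for connections that share a source. They showed that finding the fairest routing is NP-hard, and gave two approximation algorithms. For unit-capacity graphs, they approximate every entry of the sorted rate vector within a factor of 2, at the price of relaxing the max-min equilibrium. For load balancing they keep the equilibrium, but approximate only the prefix sums of this vector.

Both algorithms are measured against Megiddo's fairest fractional flow [12]. An example in [9] shows that in load balancing this fractional vector cannot be approximated entry by entry. The example says nothing about the fairest *integral* assignment, however, which always has a perfect approximation: itself. Any obstacle to approximating it must be computational. In this work we show that such obstacles exist, and that they are severe.

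**Formulating the problem.** We are given a directed graph with edge capacities $c_e>0$, a source $s$, and $k$ terminals at other nodes reachable from $s$. Several terminals may share a node. Terminal $i$ may have an *upper bound* $u_i$, which is equivalent to a private last edge of that capacity; otherwise $u_i=\infty$. A *feasible routing* gives each terminal one path from $s$ and a rate $0\le r_i\le u_i$, subject to the capacities. We call terminal $i$ *full* if $r_i=u_i$. A routing is *fairest* if its rates, in increasing order, are lexicographically greatest. Throughout, $r^*$ denotes the rate vector of a fairest routing.

An allocation $r$ is a *coordinate-wise $C$-approximation* if its $j$-th smallest entry is at least $1/C$ times that of $r^*$, for every $j$. Equivalently,
$$|\{i: r_i\ge \theta/C\}|\ \ge\ |\{i: r^*_i\ge\theta\}|\qquad\text{for all }\theta>0. \tag{1}$$
For $c\ge1$, a routing is in *$c$-approximate equilibrium* if, on its paths, no rate $r_i$ can be raised without lowering some rate that is at most $cr_i$. The case $c=1$ is max-min equilibrium. These definitions are from [9].

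In *non-uniform load balancing*, the terminals are jobs. The machines have equal capacity, and each job has an upper bound and a set of machines on which it may run. This is a routing problem in which each machine is an edge leaving $s$.

**Summary of results: Load Balancing.** Unless P = NP, no polynomial-time algorithm finds an equilibrium that is a coordinate-wise $k^{1/(\log\log k)^b}$-approximation, where $b$ is an absolute constant. This remains true if the equilibrium is relaxed by the same factor (Theorem 2.7). Thus the prefix-sum guarantee of [9] cannot be strengthened to a coordinate-wise one, even with a polylogarithmic loss.

The reduction rests on the fact that a job can get a large rate in equilibrium only if all the much smaller jobs on its machine are full. An approximation algorithm therefore cannot make room for a large job by slowing down the small ones. It has to move them.

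**Summary of results: Routing.** Sending each terminal along a widest path gives a coordinate-wise $k$-approximation in equilibrium. We show that a polynomial loss is unavoidable unless P = NP. One cannot achieve $k^{1/3-\varepsilon}$ with arbitrary capacities, or $k^{1/6-\varepsilon}$ with unit capacities and upper bounds (Theorem 3.3). With arbitrary capacities, the loss remains polynomial even for $k^{1-\varepsilon}$-approximate equilibria.

It was asked in [9] whether the fairest routing can be approximated well without relaxing the equilibrium. For coordinate-wise approximation, the answer is thus negative once capacities or upper bounds are present. We do not settle the case of unit capacities without upper bounds, in which the question was raised.

If any feasible routing is acceptable, the threshold for arbitrary capacities is $\ln k$, including the leading constant (Theorems 4.3 and 4.5). Our algorithm approximates every feasible allocation at once. The lower bound shows that aiming only at the fairest one is no easier.

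Finally, we show that the choice of benchmark matters already for unit capacities. The *fairest binary flow* computed in [9] can be a factor of $\Omega(\sqrt k)$ away from $r^*$ (Theorem 5.1).

**Earlier work.** We know of no earlier super-constant hardness for coordinate-wise approximation of $r^*$ in these models. Kumar and Kleinberg [11] studied the simultaneous approximation of all feasible allocations, for bandwidth assignment among other problems. There a good solution need not exist at all. Our algorithm meets their benchmark. A factor of $O(\log k)$ follows by superposing one flow for each scale of rates, so its contribution is the leading constant.

Ferreira, Atre, Sherry and Sobrinho [8] compare fair unsplittable routings in multi-source Clos networks with an idealized switch; their impossibility results are existential. Shepherd and Vetta [14] prove polynomial hardness for maximizing the throughput of single-sink flows with *fixed* demands, whereas our rates are elastic. We credit the techniques that we borrow where they are used.

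**Organization.** Section 2 begins with three lemmas used throughout, and then treats load balancing. Section 3 considers routing in equilibrium, and Section 4 routing without it. Section 5 gives the unit-capacity example. Only Section 2 uses a PCP theorem.

## 2 Lower Bounds for Fair Load Balancing

### Fairest Allocations and Equilibria

Our first lemma lets us identify $r^*$ one scale at a time.

**Lemma 2.1** *Let $F$ be a set of terminals and let $\lambda>0$. Suppose some feasible routing gives each $i\in F$ a rate of at least $r_i^*$, and each $i\notin F$ a rate of at least $\min(u_i,\lambda)$. Then $r_i^*\ge\min(u_i,\lambda)$ for all $i\notin F$.*

**Proof.** Let $r$ be the given allocation. Then $\min(r^*_i,\lambda)\le\min(r_i,\lambda)$ for every $i$, and if the conclusion fails, one of these inequalities is strict. Sort the two truncated vectors. At the first position where they differ, the entry from $r^*$ is the smaller one, and so it is below $\lambda$. Truncation therefore did not affect this entry, or any earlier entry of either vector. Hence $r$ is strictly fairer than $r^*$, a contradiction. ■

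The next lemma is the only property of equilibria that we need.

**Lemma 2.2** *In a $c$-approximate equilibrium, every terminal $i$ that is not full has a saturated edge on its path on which no rate exceeds $cr_i$. In particular, if a machine runs a job at a rate greater than $cx$, then all its jobs with bound at most $x$ are full.*

**Proof.** Otherwise each saturated edge of the path carries a rate greater than $cr_i$. Lowering these rates slightly allows us to raise $r_i$. ■

We also use a standard encoding of formulas by jobs, in the style of Ebenlendr, Krčál and Sgall [7]. Let $\psi$ be a CNF formula with $m$ clauses, and let $\rho\ge m$. Create a machine of capacity $\rho$ for each literal. Each variable has a job of bound $\rho$, which may run on either of its two literals. Each clause has a job of bound 1, which may run on any of its literals.

**Lemma 2.3** *If all these jobs are full, then declaring false the literals that hold the variable jobs satisfies $\psi$, and the machines of these literals are saturated. Conversely, each satisfying assignment arises from such a placement.*

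**Proof.** A full variable job saturates its machine, so each clause job is on a true literal. Conversely, a true literal has room for all $m$ clause jobs. ■

### The Construction

A *constraint system* has variables and constraints. A *label* of a variable $v$ is a pair consisting of $v$ and a value for it. Each constraint has its own explicit, non-empty list of allowed *tuples*, and a tuple consists of one label for each variable of the constraint. The *size* $N$ is the total length of all tuples, and the *arity* is their maximum length. We keep only the labels that occur in tuples.

We represent the system by an AND of ORs of ANDs, as in hardness proofs for the minimum monotone satisfying assignment problem [1, 6]. The additional difficulty here is to make the *fairest* allocation select one label per variable, rather than spread its resources evenly over all labels. To force this, we let the smallest jobs solve the system exactly.

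Let $\psi$ be a CNF formula with a Boolean variable $z_\ell$ for each label $\ell$, and one for each tuple. Its clauses say that no two labels of the same variable are both true, that each constraint has a true tuple, and that all labels of a true tuple are true. It has $m=O(N^2)$ clauses, and it is satisfiable exactly when the system is.

Given integers $C,c\ge1$, set
$$K=4cC,\qquad M=4NK^2,\qquad \rho=m+M,\qquad w=K\rho,\qquad B=2Mw=8NK^2w.$$
Every machine has capacity $B$; dividing all numbers by $B$ gives unit machines. We take the literal machines of $\psi$, with the variable and clause jobs above. We add a *pool* for each variable of the system, a machine $P_\ell$ and $M$ *cells* for each label $\ell$, and a machine $Q_\tau$ for each tuple $\tau$. We then add the following jobs.

| Job | Number | Bound | Allowed machines |
|---|---|---|---|
| probe | 1 per cell of $\ell$ | $1$ | the cell, or the literal $z_\ell$ |
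| token | $w-1$ per cell of $\ell$ | $1$ | the cell, or the pool of $\ell$'s variable |
| label job | 1 per cell of $\ell$ | $w$ | $P_\ell$, or the cell |
| link job | $2K$ per pair $\ell\in\tau$ | $Kw$ | $Q_\tau$, or $P_\ell$ |
| constraint job | 1 per constraint | $K^2w$ | $Q_\tau$ for any of its tuples $\tau$ |

Finally, every machine other than a pool has *residents*, which are jobs that can run nowhere else.

| Machine | Bound of each resident | Sum of these bounds |
|---|---|---|
| literal | $1$ | $B-\rho$ |
| cell | $1$ | $B-w$ |
| $P_\ell$ | $2w$ | $3B/4$ |
| $Q_\tau$ | $2Kw$ | $B-K^2w$ |

The numbers of residents are integers. The total number $k$ of jobs is at least $N$ and is $O(N^5K^7)$.

Let $\Theta=\{1,w,Kw,K^2w\}$. We call an allocation *$C$-good* if, for each $\theta\in\Theta$, every job with bound at least $\theta$ has rate at least $\theta/C$. The scales are separated as follows:
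$$\text{for }\theta\in\Theta,\text{ every bound below }\theta\text{ is at most }\ 2\theta/K=\theta/(2cC). \tag{2}$$

**Lemma 2.4** *If the system is satisfiable, then every coordinate-wise $C$-approximation is $C$-good.*

**Proof.** By (1) and (2), it suffices to show that $r^*$ is 1-good.

First note that $Q_\tau$ can run all the jobs allowed on it at rate $Kw$. Its residents then take at most $B/2$, its link jobs at most $2NK^2w=B/4$, and its constraint job less than $B/4$.

Place the variable and clause jobs according to a satisfying assignment of $\psi$. Place the constraint jobs arbitrarily, and the other jobs of the first table on their first listed machines. Give each job $i$ the rate $\min(u_i,w)$. This is feasible, since a cell has load $B$ and $P_\ell$ has load $3B/8+B/2$. By Lemma 2.1 with $F=\emptyset$, we have $r_i^*\ge\min(u_i,w)$ for all $i$. This handles $\theta=1$ and $\theta=w$.

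Next let $F$ consist of the jobs with bound below $Kw$. None of them is allowed on a machine $Q_\tau$. We can leave them as in $r^*$, and run all other jobs on the machines $Q_\tau$ at rate $Kw$. So Lemma 2.1 handles $\theta=Kw$.

It remains to show that the constraint jobs are full. In $r^*$ all jobs with bound at most $w$ are full, so Lemma 2.3 yields a satisfying assignment of $\psi$. If $\ell$ is false in this assignment, then the machine $z_\ell$ is saturated by its residents and its variable job. The probes of $\ell$ are therefore in their cells. These cells then lack the room for a full label job, so all label jobs of $\ell$ are on $P_\ell$.

Choose one true tuple for each constraint, and modify $r^*$ as follows.

(i) For each false label, return its tokens to their cells.

(ii) For each true label $\ell$, put its probes on $z_\ell$, its tokens on the pool, and its label jobs in their cells.

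(iii) For each chosen tuple $\tau$, put its link jobs on their machines $P_\ell$. Put its constraint job on $Q_\tau$, with rate $K^2w$.

No other rates change. We check feasibility. Each cell has load $B$. A true literal has load at most $B-\rho+m+M=B$. A pool holds the tokens of only one label. For true $\ell$, the machine $P_\ell$ holds only its residents and at most $2KN$ link jobs, for a load of at most $3B/4+B/4$. A chosen $Q_\tau$ holds only its residents and its constraint job. No other machine gains load. Lemma 2.1, with $F$ the set of all non-constraint jobs and $\lambda=K^2w$, completes the proof. ■

**Lemma 2.5** *Suppose there is a $C$-good allocation in $c$-approximate equilibrium. If the system has arity $q$, then some assignment satisfies at least an $(8C^2)^{-q}$ fraction of its constraints.*

**Proof.** By (2) and Lemma 2.2, the following holds for each $\theta\in\Theta$: if a machine runs a job with bound at least $\theta$, then all its jobs with bound below $\theta$ are full. We apply this three times. Call a label $\ell$ *active* if $P_\ell$ runs a link job.

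Suppose a constraint job runs on $Q_\tau$. The residents and link jobs there are full, and the residents leave a room of only $K^2w$. For each $\ell\in\tau$, the link jobs of this pair have total bound $2K^2w$, so one of them is on $P_\ell$. Thus every constraint has a tuple whose labels are all active.

Now let $\ell$ be active. The residents and label jobs on $P_\ell$ are full, and the residents leave a room of $B/4=Mw/2$. Hence at least $M/2$ label jobs of $\ell$ are in their cells.

In each of these cells, the label job has rate at least $w/C$ and all other jobs are full. So at least $w/C-1\ge w/(2C)$ of the cell's tokens are on the pool.

An active label therefore puts at least $Mw/(4C)$ tokens on its pool. Each token has rate at least $1/C$, so a pool holds at most $CB=2CMw$ tokens. It follows that each variable has at most $8C^2$ active labels. Choosing one of them uniformly and independently for each variable satisfies each constraint with probability at least $(8C^2)^{-q}$. ■

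### The Overall Lower Bound

We use the PCP of Dinur, Harsha and Kindler, in the form that precedes their final sequential repetition. It is written below with one constraint per random string. The verifier reads logarithmically many bits, so its accepted tuples can be listed in polynomial time.

**Theorem 2.6 ([5, Theorem 5.1])** *There is a constant $a$ for which the following is NP-hard. Given a constraint system of size $N$ and arity $O(\log\log N)$, distinguish the case that it is satisfiable from the case that no assignment satisfies more than an $N^{-1/(\log\log N)^a}$ fraction of its constraints.*

**Theorem 2.7** *There is a constant $b$ such that the following holds for $f(k)=k^{1/(\log\log k)^b}$. Unless P = NP, no polynomial-time algorithm for non-uniform load balancing always returns a coordinate-wise $f(k)$-approximation in $f(k)$-approximate equilibrium.*

**Proof.** Take $b=a+3$ and $C=c=\lceil N^{1/(\log\log N)^{a+2}}\rceil$. For large $N$ we have $N\le k\le N^6$, and hence $f(k)\le C$. We also have $(8C^2)^{q}<N^{1/(\log\log N)^a}$ for $q=O(\log\log N)$. By Lemmas 2.4 and 2.5, the algorithm's output is $C$-good in the first case of Theorem 2.6, and is not $C$-good in the second. ■

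The Sliding Scale Conjecture [3] would give Theorem 2.6 with constant arity $q$ and fraction $N^{-\delta}$, for some $\delta>0$. Under that conjecture, the choice $C=c=\lceil N^{\delta/(3q)}\rceil$ gives Theorem 2.7 with $f(k)=k^\varepsilon$ for some $\varepsilon>0$.

## 3 Single-Source Routing in Equilibrium

In graphs we obtain a polynomial bound directly from satisfiability. We build a network in which $r^*$ has one of two shapes, depending on a formula, and in which no equilibrium approximates both.

Let $\varphi$ be a CNF formula with at most $n$ variables and clauses. Add a new variable $z$ positively to each of its $m$ clauses. Apply the encoding of Lemma 2.3 with $\rho=m$, and divide all numbers by $m$. Represent each machine by a node entered by a single edge from $s$, of capacity 1. Represent each job by a terminal on its own node, with edges of capacity 1 from its allowed machines.

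We call this network a *gate* for $\varphi$, and the machine of the literal $\bar z$ its *outlet*. A gate *into* a node $v$ also has an edge of capacity 1 from its outlet to $v$. A gate has $O(n)$ machines and terminals, and its bounds are at most 1. By Lemma 2.3 it has the following properties.

(i) Its terminals can always be made full.

(ii) If $\varphi$ is satisfiable, this can be done without using the outlet.

(iii) If $\varphi$ is unsatisfiable and the terminals are full, they saturate the outlet.

Given integers $C,c\ge1$, set $\beta=2C$, $\alpha=2cC\beta$ and $B=4C\alpha$. The network has edges $(s,v)$ and $(v,v')$ of capacity $B$. It also has $B$ disjoint *narrow* two-edge paths from $s$ to $v$, of capacity 1, and $B$ gates for $\varphi$ into $v'$.

There is an unbounded terminal $t$ at $v$. At $v'$ there are exactly $B$ terminals: an unbounded terminal $t'$, a set $X$ of $(B-2\alpha)/\beta$ terminals with bound $\beta$, and a set $Y$ of remaining terminals with bound 1.

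We treat a *uniform version* at the same time. Here we start from $\beta=2cC$, define $\alpha$ and $B$ by the same formulas, and give every edge capacity $B$. At the head of each edge leaving $s$, other than $(s,v)$, we add $B-1$ *residents* with bound 1. After division by $B$, this is a unit-capacity graph with upper bounds.

**Lemma 3.1** *If $\varphi$ is unsatisfiable, then $r^*_t=B$. If $\varphi$ is satisfiable, then $r^*$ gives $\beta$ to each terminal of $X$, and at least $\alpha$ to both $t$ and $t'$.*

**Proof.** In the routings that we exhibit, all gate terminals and residents are full.

Route the terminals at $v'$ along the narrow paths and $(v,v')$ at rate 1, and route $t$ along $(s,v)$ at rate $B$. Lemma 2.1 shows that $r_i^*\ge\min(u_i,1)$ for all $i$. If $\varphi$ is unsatisfiable, the outlets are therefore unavailable in $r^*$. All $B$ terminals at $v'$ then cross $(v,v')$, and have rate exactly 1. The same routing and Lemma 2.1, with $F$ containing every terminal but $t$, now give $r^*_t=B$.

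If $\varphi$ is satisfiable, route $Y$ through the outlets at rate 1. The edge $(s,v)$ can then carry $X$ at rate $\beta$, together with $t$ and $t'$ at rate $\alpha$. Apply Lemma 2.1 with $F=\emptyset$ and $\lambda=\alpha$. ■

**Lemma 3.2** *Let $r$ be a coordinate-wise $C$-approximation in $c$-approximate equilibrium. Then $r$ has an entry of at least $4\alpha$ if and only if $\varphi$ is unsatisfiable.*

**Proof.** If $\varphi$ is unsatisfiable, then $r$ has an entry of at least $B/C=4\alpha$.

Suppose $\varphi$ is satisfiable. By (1), at least $|X|+2$ entries of $r$ are at least $\beta/C>1$. Because of the bounds, they belong to $X\cup\{t,t'\}$. Likewise, two entries are at least $\alpha/C=2c\beta$, and they belong to $t$ and $t'$.

All these terminals must use the edge $(s,v)$. In the first version this is because the other edges leaving $s$ have capacity 1. In the uniform version their rates are at least $2c$. By Lemma 2.2, such a rate on any other edge leaving $s$ would make its residents full, which leaves a room of only 1.

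So each terminal of $X$ shares its entire path with $t'$, whose rate exceeds $c\beta$. By Lemma 2.2, all of $X$ is full. Hence $r_t+r_{t'}\le2\alpha$, and no entry reaches $4\alpha$. ■

**Theorem 3.3** *Fix $\eta>0$ and $\gamma\ge0$ with $3\eta+\gamma<1$. Unless P = NP, no polynomial-time algorithm for directed graphs with arbitrary capacities always returns a coordinate-wise $k^\eta$-approximation in $k^\gamma$-approximate equilibrium. If $6\eta+4\gamma<1$, the same holds for unit-capacity graphs with upper bounds.*

**Proof.** Let $T=n^d$, $C=\lceil T^\eta\rceil$ and $c=\lceil T^\gamma\rceil$. The first version has $B=16cC^3$, and so $k=O(nB)=O(nT^{3\eta+\gamma})$. The uniform version has $B=16c^2C^3$, and so $k=O(nB^2)=O(nT^{6\eta+4\gamma})$. For a sufficiently large constant $d$ and all large $n$, we get $k\le T$. Then $k^\eta\le C$ and $k^\gamma\le c$, so Lemma 3.2 decides satisfiability from the algorithm's output. ■

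## 4 Single-Source Routing Without Equilibrium

Without an equilibrium requirement, an algorithm can hedge between two shapes of $r^*$ by scaling down its rates. We therefore let $r^*$ have many possible shapes, and show that an approximation always rules out one of them.

### The Lower Bound

Fix $\varepsilon\in(0,1)$ and an integer $d$ with $(1-\varepsilon)(d+3)<d$. Let $\varphi_1,\dots,\varphi_n$ be formulas, each with at most $n$ variables and clauses. Write $N_j=j^d$ for $0\le j\le n$, and $N=n^{d+1}$.

Take a path $s=v_0,v_1,\dots,v_{n+1}$, in which the edge $(v_j,v_{j+1})$ has capacity $N-N_j$. For $1\le j\le n$, place $N_j-N_{j-1}$ unbounded terminals at $v_j$, and add $N$ gates for $\varphi_j$ into $v_j$. Place $N-N_n$ unbounded terminals at $v_{n+1}$. In all, $k=O(n^{d+3})$. Let $\lambda_j=(N-N_n)/N_j$, and note that $\lambda_j\ge n-1$.

**Lemma 4.1** *If $\varphi_j$ is the only satisfiable formula, then $r^*$ has $N_j$ entries that are at least $\lambda_j$.*

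**Proof.** The path can carry all $N$ of its terminals at rate 1, so Lemma 2.1 gives $r_i^*\ge\min(u_i,1)$ for all $i$. In $r^*$, the only outlets available are thus those into $v_j$. The $N-N_j$ terminals on the path beyond $v_j$ all cross $(v_j,v_{j+1})$, so they have rate exactly 1.

Route these terminals through the outlets into $v_j$. The first $j$ edges of the path can then carry the other $N_j$ path terminals at rate $\lambda_j$. Apply Lemma 2.1, with $F$ the complement of these $N_j$ terminals. ■

Let $C=(1-\varepsilon)\ln k$. We say that an allocation *passes test $j$* if it has $N_j$ entries that are at least $\lambda_j/C$.

**Lemma 4.2** *For large $n$, no feasible allocation passes all $n$ tests.*

**Proof.** For large $n$ we have $\lambda_j/C>1$ for all $j$. A terminal with rate above 1 must use the edge $(s,v_1)$. If all tests are passed, then summing the $N_n$ largest rates gives
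$$N\ \ge\ \sum_{j=1}^n (N_j-N_{j-1})\frac{\lambda_j}{C}\ =\ \frac{N(1-1/n)}{C}\sum_{j=1}^n\Big(1-\big(1-\tfrac1j\big)^d\Big).$$
The $j$-th term of the last sum is at least $d/j-d^2/(2j^2)$. Hence $C\ge d\ln n-O(1)$. But $C\le(1-\varepsilon)(d+3)\ln n+O(1)$, a contradiction. ■

We finish by pruning a self-reduction tree, as is done for P-selective and approximable sets [13, 2].

**Theorem 4.3** *Unless P = NP, for no fixed $\varepsilon>0$ does a polynomial-time algorithm always return a feasible coordinate-wise $(1-\varepsilon)\ln k$-approximation in directed graphs with arbitrary capacities and sufficiently many terminals.*

**Proof.** Given $n$ formulas, run the algorithm on the network above, and find a test $j$ that its output fails. By Lemma 4.1 and (1), $\varphi_j$ is not the only satisfiable formula among the $n$. Discarding it therefore does not change whether some formula is satisfiable.

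To decide a formula $\varphi$, we maintain a list that initially contains only $\varphi$. Choose $n$ large enough for Lemma 4.2, and at least the number of clauses of $\varphi$ plus the number of its variables. For each variable $x$ in turn, replace each listed formula $\varphi'$ by $\varphi'\wedge x$ and $\varphi'\wedge\bar x$. Then, while the list has at least $n$ members, take $n$ of them and discard one as above.

The list never has more than $2n$ members, and it contains a satisfiable formula exactly when $\varphi$ is satisfiable. At the end each member fixes all the variables, and can be checked directly. ■

### A Matching Algorithm

We encode upper bounds as edges. Let $\alpha_j$ be the largest rate at which some $j$ terminals can be routed simultaneously. It has the form $c_e/h$ for an edge $e$ and an integer $h\le k$. Each candidate $\alpha$ can be tested by an integer maximum flow with capacities $\lfloor c_e/\alpha\rfloor$. So we can compute $\alpha_1\ge\dots\ge\alpha_k>0$ in polynomial time.

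The $j$-th largest entry of any feasible allocation is at most $\alpha_j$. It thus suffices to route the rates $\alpha_1,\dots,\alpha_k$ to distinct terminals, with load at most $(1+o(1))c_e\ln k$ on each edge $e$, and then scale down.

Fix an integer $R\ge2$. We say that index $j$ lies in *window* $i\in\mathbb Z$ if $R^i<\alpha_j\le R^{i+1}$. Let $G_i$ consist of the edges with $c_e>R^i$. A *fractional plan* gives each index $j$ a unit flow $x_j$ from $s$ to the terminals, within the graph $G_i$ of its window and with $0\le x_j(e)\le 1$. We require that each terminal receive one unit in total. The *load* of the plan on $e$ is $\sum_j\alpha_jx_j(e)$.

**Lemma 4.4** *Some fractional plan has load at most $\Lambda c_e$ on every edge $e$, where $\Lambda=(1+\ln R)(\log_Rk+4)$.*

**Proof.** Consider edge lengths $y\ge0$ with $\sum_e y_ec_e=1$. By the minimax theorem, it suffices to find for each such $y$ a plan whose cost $\sum_{e,j}y_e\alpha_jx_j(e)$ is at most $\Lambda$.

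For $j=1,\dots,k$, send index $j$ along a shortest path, in the graph of its window, to the nearest terminal not yet used. There is such a terminal, since the routing that defines $\alpha_j$ reaches $j$ terminals within this graph.

Consider a window $i$ with indices $j_0+1,\dots,j_1$, and put
$$W_i=\sum_{e\in G_i}y_e\min(c_e,\,kR^{i+1}).$$
Let $D_j$ be the total length of the paths chosen for $j_0+1,\dots,j$, with $D_{j_0}=0$. This is the sum of the $j-j_0$ smallest distances in $G_i$ to terminals not used by earlier windows. The routing that defines $\alpha_j$ reaches at least $j-j_0$ such terminals. It lies in $G_i$, and its load on $e$ is at most $\min(c_e,kR^{i+1})$. Hence $\alpha_jD_j\le W_i$.

In particular, $D_{j_1}\le W_i/R^i$. The cost of the window is therefore
$$\sum_{j=j_0+1}^{j_1}\alpha_j(D_j-D_{j-1})\ \le\ \int_0^{W_i/R^i}\min\Big(R^{i+1},\frac{W_i}{D}\Big)\,dD\ =\ (1+\ln R)W_i.$$

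Finally, fix an edge $e$. At most $\log_Rk+2$ integers $i$ satisfy $R^i<c_e\le kR^{i+1}$. For the smaller values of $i$, the terms $kR^{i+1}$ sum to at most $2c_e$. Thus $\sum_iW_i\le\log_Rk+4$. ■

We round such a plan one class of rates at a time, following the partitioning idea of Kolliopoulos and Stein [10].

**Theorem 4.5** *In any directed graph with arbitrary capacities, one can find in polynomial time a feasible routing that is a coordinate-wise $(1+o(1))\ln k$-approximation to every feasible routing, and in particular to the fairest one.*

**Proof.** Find a plan as in Lemma 4.4 by linear programming. For $j$ in window $i$, round $\alpha_j$ up to a multiple of $R^{i-1}$. The result is at most $(1+1/R)\alpha_j$, and at most $R^{i+1}$. A *class* consists of the indices with the same window and the same rounded rate. Each window has at most $R^2$ classes.

For each class $A$, take a separate copy of the graph of its window, with capacities $\lceil\sum_{j\in A}x_j(e)\rceil$ and a supply of $|A|$ at its source. Join all copies of each terminal to a common sink of demand 1. The plan gives a feasible flow in this network, so there is also an integral one. Decomposing it gives $|A|$ paths for each class $A$, and all $k$ paths end at distinct terminals.

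Assign the paths of each class to its indices, and give the path of $j$ the rate $\alpha_j$. The load on $e$ is at most
$$(1+1/R)\Lambda c_e+\sum_{i:\,R^i<c_e}R^2\cdot R^{i+1}\ \le\ \big((1+1/R)\Lambda+2R^3\big)c_e.$$
For $R=2+\lfloor(\ln k)^{1/4}\rfloor$, the factor multiplying $c_e$ is $(1+o(1))\ln k$. Divide all rates by this factor. ■

## 5 The Fairest Binary Flow

We return to unit capacities, without upper bounds. A routing is *binary* if all its rates are inverse powers of two. The algorithm of [9] finds a fairest binary routing, and this is a coordinate-wise 2-approximation to the fairest fractional flow. The guarantee does not carry over to $r^*$, because small rounding losses on many edges can add up to a large gain for one terminal.

**Theorem 5.1** *For every power of two $D\ge4$, there is a unit-capacity directed graph with $k=2D^2+2D$ terminals in which the fairest routing has an entry equal to 1, while every entry of the fairest binary routing is at most $2/D$.*

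**Proof.** Take nodes $o_0,\dots,o_{2D}$ and $z$, each with an edge from $s$, and add the edge $(o_{2D},z)$. Place one terminal $t$ at $o_0$, and $D-1$ terminals at $z$. For $1\le i\le2D$, add nodes $b_i,b_i'$ and edges $(o_{i-1},b_i)$, $(o_i,b_i)$ and $(b_i,b_i')$. At $b'_i$ place *bundle $i$*, which has $D+1$ terminals if $i$ is odd and $D$ terminals if $i$ is even.

Consider the routing in which bundle $i$ shares the edge $(s,o_i)$ equally, the terminals at $z$ share $(s,z)$ equally, and $t$ has rate 1. We claim that its rates are those of $r^*$.

Lemma 2.1 with $F=\emptyset$ and $\lambda=1/(D+1)$ shows that all rates in $r^*$ are at least $1/(D+1)$. The odd bundles thus have exactly this rate. A second application, with $F$ the odd bundles and $\lambda=1/D$, shows that the even bundles have rate exactly $1/D$.

Let $h_i$ be the flow that bundle $i$ receives through $o_{i-1}$ in $r^*$. It receives $1-h_i$ through $o_i$, so the capacity of $(s,o_i)$ gives $h_{i+1}\le h_i$. Also $h_1<1$, since $t$ has positive rate. The numbers $h_i$ are alternately multiples of $1/(D+1)$ and of $1/D$, and no number in $(0,1)$ is a multiple of both. Hence they decrease strictly until they reach 0. By induction $h_{2i}\le1-i/D$, and so $h_{2D}=0$.

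The last bundle therefore saturates $(s,o_{2D})$, and the terminals at $z$ all use $(s,z)$. A third application of Lemma 2.1, with $F$ all the bundles, gives each of them exactly $1/(D-1)$. A fourth, with $F$ all terminals but $t$, gives $r^*_t=1$.

Now consider the following binary allocation. Two terminals of each odd bundle get $1/(2D)$, and all other bundle terminals get $1/D$. The remaining $D$ terminals get $2/D$. To route it, send $D-2$ terminals of rate $1/D$ from bundle $i$ through $o_{i-1}$, and the rest of the bundle through $o_i$. Send $D/2$ terminals of $z$ along $(s,z)$, and the other $D/2-1$ through $o_{2D}$. Every edge leaving $s$ then has load exactly 1.

Take any binary allocation that is at least as fair as this one. Its rates are all at least $1/(2D)$. The edge $(b_i,b_i')$ forces at least two rates of each odd bundle to equal $1/(2D)$. So there are exactly two such rates in each odd bundle, and none elsewhere. The same edges then force all other bundle rates to equal $1/D$. It follows that the remaining $D$ rates are all at least $2/D$. The bundles use $2D$ of the $2D+2$ units of capacity leaving $s$, so these rates are exactly $2/D$. ■
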